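# A Tight Conditional Lower Bound for Exact SHAP-Scores over Deterministic and Decomposable Boolean Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAP-score explains a decision of a classifier by attaching a number to each feature. Arenas, Barceló, Bertossi and Monet showed that it is computable in polynomial time over deterministic and decomposable Boolean circuits. We determine the best possible polynomial, assuming the Strong Exponential Time Hypothesis (SETH). For a circuit $C$ with $n$ features and a product distribution with $b$-bit probabilities, all scores can be computed exactly in time $\tilde O(|C|\,n^2b)$. We prove that, under SETH, no polynomial factor can be saved, even for one score and even after polynomial-time preprocessing of the circuit. In particular, one exact score under the uniform distribution needs essentially *cubic* time in the size of the circuit, although the answer has near-linear length. Under the same hypothesis, the optimal exponent is two for exact model counting over these circuits, for testing whether a score is zero, and for one exact score over OBDDs of sufficiently large constant width.

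## 1 Introduction

Knowledge compilation offers a general way of explaining a classifier: translate it once into a well-behaved circuit, and then answer questions about individual decisions on that circuit. For the SHAP-score (Lundberg and Lee 2017), this approach rests on a theorem of Arenas et al. (2021). They compute exact scores in polynomial time over deterministic and decomposable circuits, first under the uniform distribution and then under product distributions. They also show that computing the scores is at least as hard as model counting.

Compiled circuits are large, so the degree of the polynomial matters. Model counting keeps one number at each gate. The algorithm of Arenas et al. keeps up to $n+1$, one for each distance from the entity being explained, and each can have about $n$ bits. Yet the score itself has only $\tilde O(n)$ bits.

**Example 1.1.** Consider the classifier $z\wedge\bigwedge_{i=1}^k(y_i\neq y_i')$, the uniform distribution and the all-ones entity. By Lemma 2.1 below, the score of $z$ is
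$$\frac12\int_0^1\Big(\frac{1-t^2}{2}\Big)^k dt=\frac{2^{k-1}(k!)^2}{(2k+1)!}.$$
Writing out the coefficients of the integrand takes $\Theta(k^2)$ bits. The right-hand side can be evaluated in time $\tilde O(k)$ without ever producing them. ∎

One might hope that such shortcuts always exist, so that a score costs no more than a model count. We show that this would refute SETH. Our contributions are as follows.

1. Under SETH and the uniform distribution, one exact score cannot be computed in time $O(|C|\,n^{2-\varepsilon})$, nor in time $O(|C|^{3-\varepsilon})$, for any $\varepsilon>0$. This holds for decision-DNNFs, at every polynomial relation between $|C|$ and $n$, and after any polynomial-time preprocessing of the circuit. A matching algorithm computes all $n$ scores.
2. For product distributions with $b$-bit probabilities, the bound $\tilde O(|C|\,n^2b)$ is optimal in the same sense.
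3. Under SETH, exact model counting needs time $|C|\,n^{1-o(1)}$. So does testing whether a score is zero, and hence approximating it within any factor. We also settle the case of bounded-width OBDDs.

For the uniform distribution, SETH thus gives the following optimal exponents in the size of the input.

| | OBDDs of large constant width | Deterministic and decomposable circuits |
|---|---|---|
| Exact model count | 1 | 2 |
| One exact SHAP-score | 2 | 3 |

Earlier work on this problem gives upper bounds, usually in arithmetic operations of unit cost. Arenas et al. (2023) use $O(|C|n^2)$ operations per feature. Van den Broeck et al. (2021) use $O(n)$ expectations and a linear system. Abramovich et al. (2025) obtain all Shapley values of a decomposition tree at once by differentiation. Quadrature gives fast algorithms for decision trees and product games (Li, Yu and Low 2026; Wettenstein, Mitchell and Yu 2026; Mohammadi et al. 2026). Our algorithm combines these known ideas with modular arithmetic, and the main contribution lies in the lower bounds.

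The published lower bounds that we know address other questions. They concern classes where the problem is #P-hard, the size of compiled circuits (Beame et al. 2013), or algorithms that see the model only through coalition values (Uribarri and Matakos 2026). Bryant (2025) studies the practical cost of exact arithmetic in weighted model counting. Our bounds apply to every algorithm that receives the circuit.

The proof borrows several ideas. Encoding blocks of an assignment by interpolation follows Williams (2016). The SETH bounds for Subset Sum of Abboud et al. (2019) are the closest precedent for the hardness of extracting one coefficient. Preprocessing is defeated by an unbalanced split of the variables, as in Abboud and Vassilevska Williams (2014). What we add is a way of making the gates, the degrees and the digits of one score perform three nested exhaustive searches. A key step is a circuit of near-linear size that turns the Shapley average into the extraction of a prescribed coefficient.

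**Paper structure.** Section 2 fixes notation and Section 3 gives the algorithms. Section 4 proves the lower bound for the uniform distribution, and Section 5 extends it to product distributions. Section 6 treats model counting, zero testing and OBDDs. Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Entities, distributions and scores

Fix a set $X$ of $n$ features. Entities are maps $\mathbf e:X\to\{0,1\}$, and a classifier $M$ sends each entity to $0$ or $1$. In the *product distribution* given by $p:X\to(0,1)$, the features are independent and $x$ equals $1$ with probability $p(x)$. The distribution has *precision* $b$ if every $p(x)$ is a fraction with denominator at most $2^b$. Precision $1$ thus means the uniform distribution.

Let $\phi(M,\mathbf e,S)$ be the expectation of $M$ conditioned on agreement with $\mathbf e$ on $S$. Then
$$\mathsf{SHAP}(M,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi(M,\mathbf e,S\cup\{x\})-\phi(M,\mathbf e,S)\big).$$

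Let $F_M$ be the multilinear polynomial that agrees with $M$ on $\{0,1\}^X$, and put $v_t=(1-t)p+t\mathbf e$. We use the formula of Owen (1972) in the following form.

**Lemma 2.1.** $\displaystyle \mathsf{SHAP}(M,\mathbf e,x)=(\mathbf e(x)-p(x))\int_0^1\partial_xF_M(v_t)\,dt.$

*Proof.* Let $v^S$ equal $\mathbf e$ on $S$ and $p$ elsewhere. Then $\phi(M,\mathbf e,S)=F_M(v^S)$, so the difference in the definition is $(\mathbf e(x)-p(x))\,\partial_xF_M(v^S)$. By multilinearity,
$$\partial_xF_M(v_t)=\sum_{S\subseteq X\setminus\{x\}}t^{|S|}(1-t)^{n-1-|S|}\,\partial_xF_M(v^S).$$
The integral of $t^{|S|}(1-t)^{n-1-|S|}$ over $[0,1]$ is the weight of $S$. ∎

### 2.2 Circuits

A circuit over $\wedge,\vee,\neg$ is *deterministic* if no entity satisfies two inputs of the same $\vee$-gate. It is *decomposable* if no feature occurs below two inputs of the same $\wedge$-gate. Its size $|C|$ counts gates, wires and features.

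If the feature $y$ occurs below neither $g_1$ nor $g_0$, we call
$$\mathrm{dec}(y;g_1,g_0)=(y\wedge g_1)\vee(\neg y\wedge g_0)$$
a *decision gate*. A *decision-DNNF* is built from constants by decision gates and decomposable $\wedge$-gates. It is always deterministic and decomposable.

An *OBDD of width $\omega$* has one layer for each feature, with at most $\omega$ decision gates on that feature. The inputs $g_1,g_0$ of these gates lie in the next layer, or are constants if the layer is the last.

### 2.3 Complexity assumptions

We use a RAM with logarithmic word size, and $\tilde O$ hides polylogarithmic factors. Products, quotients and greatest common divisors of $k$-bit integers take time $\tilde O(k)$ (von zur Gathen and Gerhard 2013). Exact values are output as reduced fractions. Algorithms may be randomized, with error probability at most $1/3$.

SETH (Impagliazzo and Paturi 2001), in its randomized form, says that there is no $\delta>0$ such that $k$-SAT on $m$ variables is solvable in time $O(2^{(1-\delta)m})$ for every $k$. Most of our results need only the following consequence of it. Weakenings of this kind were proposed by Abboud et al. (2016).

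**Formula-SETH.** *There is no $\delta>0$ such that satisfiability of Boolean formulas with $m$ variables and size $L$ can be decided in time $2^{(1-\delta)m}L^{O(1)}$.*

## 3 Computing All SHAP-Scores in Cubic Time

**Theorem 3.1.** *Given a deterministic and decomposable circuit $C$ with $n$ features, a product distribution of precision $b$ and an entity, one can:*

1. *compute the expectation of $C$ in time $\tilde O(|C|\,nb)$;*
2. *compute all $n$ scores in time $\tilde O(|C|\,n^2b)$;*
3. *for $b=1$, test whether a given score is zero in randomized time $\tilde O(|C|\,n)$.*

*Proof.* Assume $n\ge2$. Replace $\neg g$, $\vee$ and $\wedge$ by $1-g$, $+$ and $\times$. By determinism and decomposability, the resulting arithmetic circuit computes $F_C$. Reverse-mode differentiation evaluates all its partial derivatives at a point with $O(|C|)$ ring operations (Baur and Strassen 1983; Darwiche 2003).

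Let $\Lambda$ be $n!$ times the product of the denominators of the $p(x)$. Multiplying a score or the expectation by $\Lambda$ gives an integer in $[-\Lambda,\Lambda]$. It therefore suffices to compute modulo $2\Lambda+1$. In this ring, the denominators and the numbers $1,\dots,n$ are invertible, and each operation takes time $\tilde O(nb)$. Evaluating $F_C(p)$ proves (1).

The integrand in Lemma 2.1 has degree less than $n$. Its integral is thus a linear combination of its values at $t=0,\dots,n-1$, weighted by the integrals of the Lagrange basis polynomials. These weights take $O(n^2)$ ring operations to compute, with divisions only by $1,\dots,n$. So $n$ gradient evaluations give all scores, which proves (2).

For (3), we have $\Lambda=n!\,2^n\le n^{2n}$. A nonzero integer in $[-\Lambda,\Lambda]$ then has at most $2n$ prime factors above $n$. Run the same computation modulo a random one of the first $6n$ primes above $n$. ∎

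## 4 Limits on the Fast Computation of the SHAP-Score

We now show that Theorem 3.1(2) is optimal under the uniform distribution.

**Theorem 4.1.** *Assume Formula-SETH, and let $\alpha\ge1$ be rational and $\varepsilon>0$. No algorithm computes $\mathsf{SHAP}(C,\mathbf e,x)$ under the uniform distribution in time $O(N^{\alpha+2-\varepsilon})$ for all decision-DNNFs $C$ with at most $N$ features and size at most $N^\alpha$. This remains true if $C$ and $x$ may be preprocessed in time $N^{O(1)}$ before $\mathbf e$ is given.*

Taking $\alpha=1$, and then $\alpha$ large, gives the following.

**Corollary 4.2.** *Under SETH, one exact score over deterministic and decomposable circuits cannot be computed in time $O(|C|^{3-\varepsilon})$, nor in time $O(|C|\,n^{2-\varepsilon})+n^{O(1)}$, for any $\varepsilon>0$.*

The proof has three independent parts. Section 4.1 places the number of models of a formula in one coefficient of a polynomial. Section 4.2 builds that polynomial inside a small decision-DNNF. Section 4.3 makes the integral of Lemma 2.1 extract the coefficient. We combine them in Section 4.4.

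### 4.1 Reducing satisfiability to one coefficient

Let $\psi$ be a formula with $m$ variables. At a linear cost, we write it as a tree of binary NAND gates with $L\ge\max(m,2)$ leaves, labeled by variables or constants.

Fix constants $a_0,a_1,a_2,a_3$ with $a_2+a_3\geq1$. After adding $O(1)$ unused variables, split the variables into groups of a common size $\mu\geq1$. There are

- $a_0$ *entity groups*,
- $a_1$ *gate groups*,
- $a_2$ *degree groups*, and
- $a_3$ *digit groups*.

Put $R=2^\mu$, and identify the assignments of a group with $0,\dots,R-1$. The notation $O^*$ hides factors polynomial in $L$, of a degree that may depend on the constants. In particular, it hides powers of $\log R$. For an assignment $w$ of the entity groups, let $\#(w)$ be the number of models of $\psi$ that extend $w$.

Let $J=a_2+a_3$. Give the degree groups the indeterminates $\xi_1,\dots,\xi_{a_2}$, and the digit groups $\xi_{a_2+1},\dots,\xi_J$. For a variable $x$ in the group of $\xi_j$, let $U_x(\xi_j)$ be the polynomial of degree less than $R$ whose value at $i\in\{0,\dots,R-1\}$ is the value of $x$ in assignment $i$.

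Given $w$ and an assignment $u$ of the gate groups, define $\Psi_{w,u}$ by replacing each variable $x$ of $\psi$ by $w(x)$, $u(x)$ or $U_x$, and each $\mathrm{NAND}(f,f')$ by $1-ff'$. This polynomial has degree less than $d:=LR$ in every indeterminate. With the convention $0^0=1$, put
$$G(\xi)=\sum_{k=0}^{d-1}\Big(\sum_{i=0}^{R-1}i^k\Big)\xi^{d-1-k},\qquad Q_w=\prod_{j=1}^JG(\xi_j)\cdot\sum_u\Psi_{w,u}.$$
We write $[\,\cdot\,]$ for the coefficient of a monomial. For $k<d$ we have $[\xi^{d-1}]\,\xi^kG(\xi)=\sum_{i<R}i^k$. By linearity,
$$[(\xi_1\cdots\xi_J)^{d-1}]\,Q_w=\sum_u\ \sum_{i_1,\dots,i_J<R}\Psi_{w,u}(i_1,\dots,i_J)=\#(w).\tag{1}$$

Next we bound the coefficients. Let $\|\cdot\|$ denote the sum of their absolute values. By Lagrange's formula, $(R-1)!\,U_x$ has integer coefficients and $\|U_x\|\le R\cdot R!$. Put $T=((R-1)!)^L$. Induction on the formula shows that $T\Psi_{w,u}$ has integer coefficients and that $\|\Psi_{w,u}\|\le\frac12(2R\cdot R!)^L$. Also, $\|G\|\le dR^d$. Hence the coefficients of $TQ_w$ are integers of absolute value less than $2^{h-1}$, where
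$$h:=2+\big\lceil\log_2\big(T\,R^{a_1}(2R\cdot R!)^L(dR^d)^J\big)\big\rceil=O^*(R).$$

Finally, let $P_w(t)$ be obtained from $Q_w$ by the Kronecker substitution
$$\xi_j:=t^{\,2(2d)^{j-1}}\quad(1\le j\le a_2),\qquad \xi_{a_2+j}:=2^{\,h(2d)^{j-1}}\quad(1\le j\le a_3).\tag{2}$$

**Lemma 4.3.** *The polynomial $P_w$ is even and has degree less than $D_0:=2(2d)^{a_2}$. There is an even $k_0<D_0$, independent of $w$, such that $\#(w)$ can be recovered from $[t^{k_0}]P_w$ in time $O^*(R^{a_3+1})$. If $a_3=0$, then $[t^{k_0}]P_w=\#(w)$.*

*Proof.* Every exponent in $Q_w$ is less than $2d$. So (2) sends each monomial to some $t^k2^{hi}$ with $k<D_0$ even, and distinct monomials give distinct pairs $(k,i)$. Let $(k_0,i_0)$ be the pair of the monomial in (1). Then
$$T\cdot[t^{k_0}]P_w=\sum_{i<(2d)^{a_3}}c_i2^{hi},\qquad |c_i|<2^{h-1},\qquad c_{i_0}=T\cdot\#(w).$$
These signed digits are unique, and one pass from the least significant end recovers them. If $a_3=0$, the sum consists of the term $c_{i_0}$ alone. ∎

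### 4.2 Representing polynomials by circuits

We build one circuit together with a family of entities $\mathbf e_w$. Unless stated otherwise, each new feature $y$ has $\mathbf e_w(y)=1$. For a gate $g$, let $\Pr_t[g]$ be its acceptance probability under the marginals $v_t$ determined by $\mathbf e_w$. Thus $\Pr_t[y]=(1+t)/2$. As in von Neumann's simulation of a fair coin, the events $y\wedge\neg y'$ and $\neg y\wedge y'$ have the same probability
$$\lambda=\lambda(t):=(1-t^2)/4.$$

**Definition 4.4.** A *bundle* is a list of pairs of gates $(g_i^+,g_i^-)$, together with a *scale* $\sigma=c\,t^{r'}\lambda^r$, where $c>0$ is rational and $r,r'\in\mathbb N$. It *represents* a list of polynomials $f_i$, called its *members*, if
$$\Pr\nolimits_t[g_i^+]-\Pr\nolimits_t[g_i^-]=\sigma(t)f_i(t)\quad\text{for all }i.$$
The members may depend on $w$. The gates and the scale may not.

The pair of constants $(1,0)$ with scale $1$ represents $1$. At no cost, we can copy or drop a member, negate it by swapping its gates, or append $0$ as the pair $(0,0)$. We can also *rescale*, that is, divide all members by a positive integer and multiply $c$ by it. The following four *steps* use fresh features $y,y'$.

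**Sum step.** This forms a new list, each member of which is the sum of two old members. For old pairs $g^\pm$ and $\hat g^\pm$, the new gates are
$$\mathrm{dec}\big(y;\ \mathrm{dec}(y';0,g^\pm),\ \mathrm{dec}(y';\hat g^\pm,0)\big).$$
Their probabilities are $\lambda(\Pr_t[g^\pm]+\Pr_t[\hat g^\pm])$, so the scale is multiplied by $\lambda$. A member $f$ is kept as $f+0$ and doubled as $f+f$.

**Shift step.** This multiplies chosen members by $t$. Each chosen pair becomes
$$\big(\mathrm{dec}(y;g^+,g^-),\ \mathrm{dec}(y;g^-,g^+)\big).$$
Its difference is multiplied by $\Pr_t[y]-\Pr_t[\neg y]=t$. The other pairs and the scale are unchanged.

**Entity step.** For a variable $x$ of an entity group, this multiplies chosen members by $2w(x)-1$. Set $\mathbf e_w(y')=w(x)$, so that $\Pr_t[y']-\Pr_t[\neg y']=(2w(x)-1)t$. Apply the wiring of the shift step with $y'$ to the chosen pairs and with $y$ to the others. The scale is multiplied by $t$.

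**Product step.** This takes two bundles over disjoint sets of features, with scales $\sigma$ and $\hat\sigma$. It forms a list of products $f\hat f$, with one factor from each bundle. For each product, apply the wiring of the sum step to the pairs
$$(g^+\wedge\hat g^+,\ g^+\wedge\hat g^-)\quad\text{and}\quad(g^-\wedge\hat g^-,\ g^-\wedge\hat g^+).$$
By independence, their differences add up to $\sigma f\cdot\hat\sigma\hat f$. The new scale is $\lambda\sigma\hat\sigma$.

All steps create only decision gates and decomposable conjunctions. A step adds $O(1)$ gates per member, but only $O(1)$ features in total, because all members use the same $y$ and $y'$. The exponents $r$ and $r'$ never exceed the number of steps performed.

Call a sequence of steps *narrow* if it contains no product step and the lengths of its lists are bounded by an absolute constant.

**Lemma 4.5.** *A matrix of constant dimensions, whose entries are fractions of $\ell$-bit integers, can be applied to the members of a bundle by a narrow sequence of $O(\ell)$ sum steps and one rescaling by an $O(\ell)$-bit integer.*

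*Proof.* Multiply the matrix by a common denominator. Keep the old members and one accumulator per row, initially $0$. Scan the bits of the entries, starting from the most significant. At each position, double the accumulators and then add or subtract the appropriate old members. Finally, drop the old members and rescale. ∎

All our rescalings come from this lemma. The bit length of $c$ is therefore at most linear in the number of steps, and a balanced product computes $c$ in near-linear time.

**Lemma 4.6.** *Let $s\ge\max(a_2,a_3)$. There is a bundle representing $P_w$, for all $w$ simultaneously, that uses $O^*(R^{s+1})$ steps. Its size and construction time are $O^*(R^{a_1}+R^{s+1})$.*

*Proof.* Throughout, $\xi_j$ stands for its value in (2). Multiplying one member by $\xi_j$ takes $O^*(R^s)$ shift steps or doublings. The polynomials $U_x$ and $G$ have $O^*(R)$ coefficients of $O^*(R)$ bits each. So, in a list of constant length, Horner's rule and Lemma 4.5 multiply one member by $U_x$ or $G(\xi_j)$ with a narrow sequence of $O^*(R^{s+1})$ steps. To multiply a member by $w(x)$, copy it, apply an entity step to the copy, and average the two.

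For each node of $\psi$, we build a bundle with $1+R^{a_1}$ members. The first is $1$. The others are the polynomials of that node for the different assignments $u$. Different leaves use disjoint features.

- *A constant or a variable of a gate group.* Every member is $0$ or $1$, and no step is needed.
- *Any other variable $x$.* Start from the list $(1,1)$ and multiply its second member by $w(x)$ or $U_x$. Then repeat that member $R^{a_1}$ times. All repetitions refer to the same two gates.
- *A NAND gate.* Since $\psi$ is a tree, the bundles of the two children have disjoint features. A product step multiplies corresponding members. A sum step then keeps the member $1$ and replaces every other member $f$ by $1-f$.

At the root, drop the first member. Add the others in $a_1\mu$ sum steps, each of which halves the list. Then multiply by $G(\xi_1),\dots,G(\xi_J)$.

The steps at NAND gates and the halving steps create $O(LR^{a_1})$ gates in total. Every other step creates $O(1)$ gates. ∎

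### 4.3 Extracting a coefficient with one integral

The scale of a bundle puts a high power of $\lambda$ under the integral of Lemma 2.1. The next lemma removes its effect and selects one coefficient. It is proved in Appendix A.

**Lemma 4.7.** *There is a constant $c_0$ such that the following holds. For all integers $B\ge0$ and even $0\le k\le D$, there are a polynomial $W$ and a rational $K>0$ with*
$$\int_0^1\lambda^B\,P\,W\,dt=K\cdot[t^k]P$$
*for every even polynomial $P$ of degree at most $D$. A one-member bundle can be multiplied by $W$ with a narrow sequence of at most $c_0(D+1)\log_2(B+D+2)$ sum and shift steps. These steps and $K$ are computable in time $\tilde O(B+D+1)$.*

**Example 4.8.** For $B=1$, $k=0$ and $D=2$, the construction gives $W=(15-35t^2)/8$. Indeed, $\int_0^1\lambda W\,dt=1/6$ and $\int_0^1\lambda t^2W\,dt=0$. ∎

Building $W$ itself raises the exponent of $\lambda$, and $W$ depends on that exponent. This circularity is harmless because the number of steps grows only logarithmically with $B$.

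### 4.4 Proof of Theorem 4.1

Suppose that the algorithm exists, with preprocessing time $O(N^\kappa)$ for an integer $\kappa\ge1$. We may assume $\varepsilon\le1$. Put $E=\alpha+2$, and choose an integer $s\ge(E+1)/\varepsilon$ for which $\alpha s$ is an integer. Then
$$(s+1)(E-\varepsilon)\le sE-1.\tag{3}$$
Take
$$a_0=\kappa(s+1),\qquad a_1=\alpha s,\qquad a_2=a_3=s,$$
so that $a_1+a_2+a_3=sE$.

**Building the circuit.** Take the bundle of Lemma 4.6, and let $r,r'$ be the exponents in its scale. If $r'$ is odd, apply a shift step and absorb the new factor $t$ into the scale. So we may assume that $r'$ is even.

Put $k=k_0+r'$ and $D=D_0+r'$. Let $B$ be the least power of two such that
$$B\ge r+c_0(D+1)\log_2(B+D+2).$$
Then $B=O^*(R^{s+1})$. Multiply the bundle by the polynomial $W$ of Lemma 4.7. The exponent of $\lambda$ is now at most $B$, and we raise it to exactly $B$ by sum steps $f\mapsto f+0$. The resulting pair satisfies
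$$\Pr\nolimits_t[g^+]-\Pr\nolimits_t[g^-]=c\,\lambda^B\,t^{r'}P_w\,W$$
for a known $c>0$.

Let $C=\mathrm{dec}(z;g^+,g^-)$ for a fresh feature $z$, and delete the gates that do not lead to the output. The left-hand side above is $\partial_zF_C(v_t)$. Lemma 2.1, followed by Lemma 4.7 for the polynomial $t^{r'}P_w$, gives
$$\mathsf{SHAP}(C,\mathbf e_w,z)=\frac{cK}{2}\,[t^{k_0}]P_w.\tag{4}$$

The circuit $C$ is a decision-DNNF with $O^*(R^{s+1})$ features and size $O^*(R^{\alpha s}+R^{s+1})$. It therefore meets the conditions of the theorem for some $N=O^*(R^{s+1})$.

**Deciding satisfiability.** Build $C$ and preprocess it once. The preprocessing takes time $O^*(R^{a_0})$. For each of the $R^{a_0}$ assignments $w$, compute the score in (4). By (3), this takes time $O^*(R^{sE-1})$. Writing $\mathbf e_w$ and recovering $\#(w)$ by Lemma 4.3 take time $O^*(R^{s+1})$, which is no larger.

The formula is satisfiable exactly when some $\#(w)$ is positive. The total time, including the construction of $C$, is
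$$O^*\big(R^{a_0+sE-1}\big)=O^*\big(2^{(1-\delta)m}\big),\qquad\delta=\frac1{a_0+sE}.$$
If the algorithm is randomized, we run $O(m)$ independent copies, preprocessing included, and take the majority answer for each $w$. This contradicts Formula-SETH. ∎

## 5 A Tight Bound for Product Distributions

Longer probabilities make the numbers in Theorem 3.1 longer. This cost also multiplies the others.

**Theorem 5.1.** *Assume Formula-SETH, and let $\alpha\ge1$ and $\gamma\ge0$ be rational and $\varepsilon>0$. No algorithm computes one score in time $O(N^{\alpha+2+\gamma-\varepsilon})$ for all decision-DNNFs with at most $N$ features and size at most $N^\alpha$, under product distributions of precision at most $N^\gamma$. This holds even if every probability is a power of $1/2$, and even after polynomial-time preprocessing of everything but the entity.*

*Proof.* With precision $b$, a fifth kind of step is available.

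**Scaling step.** For $1\le\ell\le b$, this multiplies chosen members by $2^\ell$. Take fresh features $y,y'$ as before, and a third feature $y''$ with $p(y'')=2^{-\ell}$ and $\mathbf e_w(y'')=0$. To the chosen pairs, apply the wiring of the sum $f+f$, which multiplies their differences by $2\lambda$. In every other pair, replace each gate $g$ by $\mathrm{dec}(y;\mathrm{dec}(y'';g,0),0)$. This multiplies the difference by
$$\frac{1+t}{2}\cdot(1-t)2^{-\ell}=2^{1-\ell}\lambda.$$
Accordingly, we multiply the scale by $2^{1-\ell}\lambda$.

Now follow Section 4.4 with $E=\alpha+2+\gamma$, choosing $s$ so that $\gamma s$ is also an integer. Take
$$a_1=\alpha s,\qquad a_2=s,\qquad a_3=(1+\gamma)s,\qquad b=R^{\gamma s}.$$
Again $a_1+a_2+a_3=sE$. Multiplication by the value of a digit indeterminate in (2) takes at most $\lceil h(2d)^{a_3-1}/b\rceil=O^*(R^s)$ scaling steps. The bounds on steps and gates in Lemma 4.6 used $a_3\le s$ only for this multiplication, so they still hold. Equation (4) follows as before.

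We can take $N=O^*(R^{s+1})$ with $N\ge R^s$, so that $b\le N^\gamma$. The probabilities, the constant $c$ and the score now occupy $O^*(R^{a_3+1})$ bits and are handled in near-linear time. Since $a_3+1\le sE-1$, the bound on the total time is unchanged. ∎

## 6 Model Counting, Zero Testing and OBDDs

Omitting one kind of group from the construction gives a tight bound for a simpler problem. The next theorem matches items (1) and (3) of Theorem 3.1.

**Theorem 6.1.** *Assume Formula-SETH, and let $\alpha\ge1$ and $\gamma\ge0$ be rational and $\varepsilon>0$. Over decision-DNNFs with at most $N$ features and size at most $N^\alpha$:*

1. *The exact expectation under distributions of precision at most $N^\gamma$ cannot be computed in time $O(N^{\alpha+1+\gamma-\varepsilon})$. For $\gamma=0$, this problem is model counting.*
2. *Under the uniform distribution, a zero score cannot be distinguished from a positive one in time $O(N^{\alpha+1-\varepsilon})$, even after polynomial-time preprocessing of the circuit.*

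*Proof.* In both cases, choose $s$ as before for the stated value of $E$. Note that $s\ge3$.

(1) Take $E=\alpha+1+\gamma$ and $a_0=a_2=0$, with $a_1$, $a_3$ and $b$ as in Section 5. The polynomial $P_w$ is then a constant, and its bundle has scale $c\lambda^r$. At $t=0$ we have $v_t=p$, so the expectations of $g^+$ and $g^-$ differ by $c\,4^{-r}P_w$. Two calls and Lemma 4.3 therefore count the models of $\psi$. By (3), the time is $O^*(R^{sE-1}+R^{a_1}+R^{a_3+1})=O^*(R^{sE-1})$, while $R^{sE}=\Theta(2^m)$.

(2) Follow Section 4.4 with $E=\alpha+1$, $a_1=\alpha s$, $a_2=s$ and $a_3=0$. By Lemma 4.3, the score in (4) is a positive multiple of $\#(w)$. Zero tests thus decide satisfiability in time $O^*(R^{a_0+sE-1})$. ∎

Omitting the gate groups shows that the gap between model counting and SHAP already appears in very simple diagrams. The proof is in Appendix B.

**Theorem 6.2.** *Consider OBDDs with $n$ features under the uniform distribution.*

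1. *For every fixed width, the model count is computable in time $\tilde O(n)$ and one score in time $\tilde O(n^2)$.*
2. *Assume SETH. There is a constant $\omega$ such that, for every $\varepsilon>0$, no algorithm computes one score over OBDDs of width $\omega$ in time $O(n^{2-\varepsilon})$, even after polynomial-time preprocessing of the diagram.*

## 7 Extensions and Future Work

Corollary 4.2 also holds for the ordinary Shapley value of the game $S\mapsto C(\mathbf 1_S)$, which is used in query answering (Kara, Olteanu and Suciu 2023). To see this, take $a_0=0$ in Section 4.4. Owen's formula now integrates over the common marginal $(1+t)/2\in[0,1]$. Since the integrand is even in $t$, the Shapley value of $z$ is twice the score in (4).

Our cubic bound concerns exact values, and it does not rule out fast approximation to a modest additive error. For the *sign* of a score, our results place the optimal exponent between two and three under SETH, and we leave this gap open. The same gap remains for exact scores over OBDDs of unbounded width and over FBDDs, because the cubic construction shares subcircuits below conjunctions.

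# Technical Appendix

## A Proof of Lemma 4.7

Consider the inner product $\langle f,f'\rangle=\frac12\int_{-1}^1\lambda^Bff'\,dt$. Its monic orthogonal polynomials $\pi_i$ are the monic Gegenbauer polynomials with parameter $\nu=B+\frac12$. We use three classical facts about them (Szegő 1975, §4.7).

First, $\pi_0=1$, $\pi_1=t$, and for $i\ge1$,
$$\pi_{i+1}=t\pi_i-\beta_i\pi_{i-1},\qquad\beta_i=\frac{i(i+2B)}{(2i+2B-1)(2i+2B+1)}.\tag{5}$$

Second, the squared norms are
$$\eta_i:=\langle\pi_i,\pi_i\rangle=\frac{(B!)^2}{(2B+1)!}\,\beta_1\cdots\beta_i.$$

Third, $[t^k]\pi_i=0$ unless $i=k+2j$ for some $j\ge0$. In that case, writing $(\nu)_i=\nu(\nu+1)\cdots(\nu+i-1)$,
$$\theta_j:=[t^k]\pi_{k+2j}=(-1)^j\,\frac{(k+2j)!\,(\nu)_{k+j}}{4^j\,j!\,k!\,(\nu)_{k+2j}}.$$

**The polynomial $W$.** Put
$$\rho_j=\frac{\theta_j\,\eta_k}{\eta_{k+2j}},\qquad W=\sum_{j=0}^{(D-k)/2}\rho_j\,\pi_{k+2j},\qquad K=\eta_k.$$
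A polynomial $P$ of degree at most $D$ equals $\sum_{i\le D}\langle P,\pi_i\rangle\pi_i/\eta_i$. Taking the coefficient of $t^k$ gives $K\cdot[t^k]P=\langle P,W\rangle$. Since $k$ is even, so is $W$. For even $P$, we therefore have $\langle P,W\rangle=\int_0^1\lambda^BPW\,dt$, as required.

The number $K$ is a product of $O(B+D)$ fractions of $O(\log(B+D+2))$ bits each. A balanced product computes it within the stated time.

**Multiplying by $W$.** We have $\rho_0=1$ and, for $i=k+2j$,
$$\frac{\rho_{j+1}}{\rho_j}=-\frac{(i+1)(i+2)(\nu+k+j)}{4(j+1)(\nu+i)(\nu+i+1)\,\beta_{i+1}\beta_{i+2}}.\tag{6}$$
Both this ratio and $\beta_i$ are fractions of $O(\log(B+D+2))$-bit integers.

Let $f$ be the member of the bundle. We maintain a list
$$(\rho_j\pi_{i-1}f,\ \ \rho_j\pi_if,\ \ S),$$
starting from $(0,f,0)$ with $i=j=0$ and the conventions $\pi_{-1}=0$, $\beta_0=0$. For $i=0,\dots,D$, do the following.

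1. If $i=k+2j$, add the second member to $S$, multiply the first two members by the ratio (6), and increase $j$.
2. Advance the first two members from $i$ to $i+1$ by (5). This takes a shift step on a copy of the second member, followed by one linear map.

At the end, $S=Wf$, and we drop the other members. By Lemma 4.5, each round is a narrow sequence of $O(\log(B+D+2))$ sum and shift steps. ∎

## B Proof of Theorem 6.2

**Upper bounds.** Let $A_y^1$ and $A_y^0$ be the $0/1$ transition matrices of the layer that reads $y$. The model count is an entry of the ordered product of the matrices $A_y^1+A_y^0$. A product of $k$ of them has entries of $O(k)$ bits, so a balanced product takes time $\tilde O(n)$.

Similarly, $2^{n-1}\partial_xF_C(v_t)$ is an entry of the product that uses $A_x^1-A_x^0$ at the layer of $x$, and
$$2v_t(y)A_y^1+2(1-v_t(y))A_y^0$$
at every other layer. A product of $k$ consecutive factors has entries of degree at most $k$, with integer coefficients of $O(k)$ bits. Two such products can be multiplied in time $\tilde O(k^2)$ by Kronecker substitution. A balanced product thus takes time $\tilde O(n^2)$. Integrating term by term over the common denominator $n!$ takes the same time, and Lemma 2.1 gives the score.

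**Lower bound.** Let $\psi$ be a CNF formula. Write it with NAND gates by the rules
$$\neg f=\mathrm{NAND}(f,1),\qquad f\wedge f'=\neg\mathrm{NAND}(f,f'),\qquad f\vee f'=\mathrm{NAND}(\neg f,\neg f').$$
Follow Section 4.4 with $E=2$, $a_1=0$ and $a_2=a_3=s$. There is now only one assignment $u$, and
$$\Psi_{w,u}=\prod_{\text{clauses }\Gamma}\Big(1-\prod_{l\in\Gamma}V_l\Big),$$
where each $V_l$ is one of $U_x$, $1-U_x$, $w(x)$ and $1-w(x)$.

We build a bundle for $P_w$ without product steps. Start with the member $f=1$. For each clause $\Gamma$, copy $f$, multiply the copy successively by the $V_l$ for $l\in\Gamma$, and subtract it from $f$. Finally, multiply by the $G(\xi_j)$. Each multiplication is done as in the first paragraph of the proof of Lemma 4.6, with one more copy and subtraction for the factors $1-U_x$ and $1-w(x)$.

This is a narrow sequence of $O^*(R^{s+1})$ steps, and the bound on its list lengths does not depend on $s$ or $\psi$. The remaining steps in Section 4.4 are also narrow.

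The resulting circuit consists only of decision gates and constants. The gates of a step refer only to that step, to the preceding bundle and to constants. Order the features by reversing the order of the steps, with $z$ first and with $y$ before $y'$ within each step. Insert trivial decisions wherever a wire skips a layer. Only $O(1)$ gates are needed in each layer, so we obtain an OBDD whose width is an absolute constant $\omega$.

This OBDD has $n=O^*(R^{s+1})$ features and satisfies (4). By (3), an $O(n^{2-\varepsilon})$ algorithm would decide $\psi$ in time $O^*(R^{a_0+2s-1})=2^{(1-\delta)m}L^{O(1)}$. Here $\delta=1/(a_0+2s)$ does not depend on the length of the clauses, which contradicts SETH. ∎
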